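\documentclass[10pt]{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ap}{\textup{AP}}
\newcommand{\mtz}{\textup{MTZ}}
\newcommand{\dl}{\textup{DL}}
\newcommand{\scf}{\textup{SCF}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\tq}{\,:\,}
\newcommand{\rev}[1]{{#1}^{\textup{R}}}
\newcommand{\oD}{\overline D}
\newcommand{\oB}{\overline B}
\newcommand{\oP}{\overline P}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{On the number of parametric formulations needed to obtain a closure for the Asymmetric Traveling Salesman Problem}
\author{Claude}
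\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Miller-Tucker-Zemlin (MTZ), Desrochers-Laporte (DL) and Single-Commodity Flow (SCF) formulations of the asymmetric traveling salesman problem belong to parametric families. Angulo and Mor\'an described the closure of each family, which is the intersection of all its members. We determine how many members are needed to obtain it. On $n$ nodes, the answer is $n-2$ for MTZ and SCF. For DL, where the known description uses $(n-1)(n-2)$ members, it is $n\log_2 n+\frac12 n\log_2\log_2 n+O(n)$. We then ask for only a fraction $\eps$ of the strength of each closure inequality. This takes $\Theta(1+\eps n)$ members for MTZ and SCF, and $\Theta(1+n/\log(2/\eps)+\eps n\log n)$ members for DL, uniformly in $n$ and $\eps$. The middle term comes from a connection with the cycle labelings used in maximally recoverable codes. Finally, for any one cost vector, some $3(n-1)$ members attain the bound of the DL closure, and this order is best possible.
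\end{abstract}

\section{Introduction}
Consider $n\geq 4$ nodes $N=\{1,\ldots,n\}$ and the set $A$ of all arcs between distinct nodes. In the Asymmetric Traveling Salesman Problem (ATSP) we are given costs $c\in\RR^A$ and want a cheapest \emph{tour}, meaning a directed cycle through all the nodes. Most integer programming models for it start from
$$P_\ap=\Big\{x\in\RR^A_+\tq \sum_{j\neq i}x_{ij}=\sum_{j\neq i}x_{ji}=1\ \text{for all } i\in N\Big\}$$
and add constraints that exclude shorter cycles. Three classic choices are the MTZ \cite{mtz}, DL \cite{dl} and SCF \cite{gg} formulations.

Angulo and Mor\'an \cite{am} placed each of them in an infinite parametric family and computed the \emph{closure} of the family, obtained by imposing all its members at once. Every member brings its own additional variables and $\Theta(n^2)$ constraints, so one would like to use few of them. In this paper we find the least number of members that gives each closure, and the order of the least number that approximates it to any prescribed accuracy.

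\paragraph{Notation:} We write $N_1=N\setminus\{1\}$ and $m=|N_1|=n-1$. The arcs with both ends in $N_1$ form the set $A_1$, the directed cycles in $A_1$ form $\mathcal C_1$, and the subsets of $N_1$ with two or more nodes form $\mathcal S_1$. We also put $\mathcal C^*=\{C\in\mathcal C_1\tq 3\leq|C|\leq n-2\}$. The arcs leaving and entering a node set $S$ are $\delta^+(S)$ and $\delta^-(S)$. An arc set $F$ has incidence vector $\ones_F$ and reverse $\rev F=\{ji\tq ij\in F\}$. The sum of the entries of a vector $v$ over an index set $F$ is $v(F)$. For a node $k$ on a given cycle, $k^-$ and $k^+$ are its predecessor and successor. Logarithms are in base 2, and all constants in asymptotic notation are absolute.

\subsection{Parametric formulations and their closures}
The parameters range over the polytopes
$$\oD=\{d\in\RR^{A_1}_+\tq d(C)\leq 1\ \text{for all } C\in\mathcal C_1\},\qquad \oB=\{b\in\RR^{N_1}_+\tq b(N_1)=1\}.$$
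The $d$-MTZ and $d$-DL formulations use variables $u\in\RR^{N_1}$ and impose, respectively,
\begin{align*}
u_i-u_j+Mx_{ij}&\leq M-d_{ij}\quad\text{for all } ij\in A_1,\\
u_i-u_j+Mx_{ij}+(M-d_{ij}-d_{ji})x_{ji}&\leq M-d_{ij}\quad\text{for all } ij\in A_1.
\end{align*}
The $b$-SCF formulation requires a flow $0\leq f\leq Mx$ that ships $b_i$ units from node 1 to each $i\in N_1$. The parameters are normalized so that one can take $M=1$. With this value and $x\in P_\ap$, the projections onto the $x$-variables are denoted by $P_\mtz(d)$, $P_\dl(d)$ and $P_\scf(b)$. Each of them contains every tour. As in \cite{am}, we allow parameters with zero entries, although such a member need not exclude all subtours on its own.

The closures are determined in \cite[Theorems 17, 24 and 31]{am}. For MTZ and SCF they are obtained there from $n-1$ members, which correspond to the formulations of Gouveia and Pires \cite{gp} and of Wong \cite{wong}. For DL the $(n-1)(n-2)$ unit vectors of $\RR^{A_1}$ are used, and it is shown that the $n-1$ vectors that work for MTZ do not suffice. We know of no smaller set in the literature, and of no lower bound.

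\subsection{Our results and organization of the paper}
We call a set of parameters an \emph{$\eps$-generator} if its members, taken together, dominate every member of the family written with the looser constant $M=1/\eps$ (see Definition~\ref{def:gen}). A $1$-generator is a set that gives exactly the closure. Let $\kappa_\mtz(n,\eps)$, $\kappa_\dl(n,\eps)$ and $\kappa_\scf(n,\eps)$ be the least sizes of $\eps$-generators.

\begin{enumerate}
\item {\bf Obtaining the closures exactly.} We have $\kappa_\mtz(n,1)=\kappa_\scf(n,1)=n-2$. For DL we give an exact combinatorial formula, from which
$$\kappa_\dl(n,1)=n\log n+\tfrac12 n\log\log n+O(n).$$
Exactly the same number of members is needed for every $\eps>2/3$.

\item {\bf Approximating the closures.} For all $0<\eps\leq1$, both $\kappa_\mtz(n,\eps)$ and $\kappa_\scf(n,\eps)$ are $\Theta(1+\eps n)$, whereas
$$\kappa_\dl(n,\eps)=\Theta\Big(1+\frac{n}{\log(2/\eps)}+\eps\,n\log n\Big).$$
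Thus a bounded number of members reaches $\eps$ of order $1/n$ for MTZ and SCF, but only an exponentially small $\eps$ for DL.

\item {\bf Choosing the parameters for a given instance.} From any fractional point one can read off $3(n-1)$ members of the DL family that contain all the closure inequalities it violates or makes tight. Consequently, $3(n-1)$ members attain the closure bound for any given cost vector. Some cost vectors need $\lfloor (n-1)/3\rfloor$.
\end{enumerate}

Two ideas from other areas are central. The first result uses completely separating systems, which were introduced by Dickson \cite{dickson} and whose minimum size Spencer \cite{spencer} derived from Sperner's theorem. The second uses edge labelings in which every simple cycle has a nonzero sum. These arose in the work of Gopalan et al.\ \cite{ghk} on maximally recoverable codes, and Kane, Lovett and Rao \cite{klr} proved that labels of $\Theta(n)$ bits are necessary and sufficient on $K_{n,n}$. We use their bound on independent sets in the Birkhoff graph, and our construction adapts their bit-by-bit recursion. In our setting the labels are real, each coordinate is limited by $\oD$, and the cycle sums must stay away from zero. These requirements produce the term $\eps n\log n$, which has no counterpart in \cite{klr}.

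Section~\ref{sec:prelim} collects the tools, and Section~\ref{sec:mtz} treats MTZ and SCF. The three results on DL are proved in Sections~\ref{sec:exact}, \ref{sec:approx} and~\ref{sec:cost}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Projections and generators}
Let $P_0=\{x\in P_\ap\tq x_{ij}+x_{ji}\leq 1\ \text{for all } ij\in A_1\}$. For $C\in\mathcal C_1$ with $|C|\geq3$, define the following affine functions of $x$:
$$w(x,C)=\sum_{ij\in C}(1-x_{ij}-x_{ji}),\qquad \sigma_d(x,C)=w(x,C)-\sum_{ij\in C}\big(d_{ij}(1-x_{ji})-d_{ji}x_{ji}\big).$$
Every term of $w(x,C)$ is nonnegative on $P_0$, and $w(x,C)=w(x,\rev C)$. For $x\in P_0$ and $d\in\oD$, the bound $d(C)\leq1$ gives
\begin{equation}\label{eq:max}
\sigma_d(x,C)\ \geq\ w(x,C)-\max_{kl\in C}(1-x_{lk})\ \geq\ w(x,C)-1,
\end{equation}
and the first inequality is an equality for a suitable unit vector $d$. By \cite[Propositions 12, 20 and 27]{am},
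\begin{align*}
P_\mtz(d)&=\{x\in P_\ap\tq |C|-x(C)\geq d(C)\ \text{for all } C\in\mathcal C_1\},\\
P_\dl(d)&=\{x\in P_0\tq \sigma_d(x,C)\geq0\ \text{for all } C\in\mathcal C^*\},\\
P_\scf(b)&=\{x\in P_\ap\tq x(\delta^+(S))\geq b(S)\ \text{for all } S\in\mathcal S_1\}.
\end{align*}
In the second line we have left out the cycles of length $n-1$. For these, $x(A_1)=n-2$ implies $w(x,C)\geq 1$, so their inequalities hold by \eqref{eq:max}.

Replacing $M=1$ by $M=1/\eps$, where $0<\eps\leq 1$, replaces $d$ and $b$ by $\eps d$ and $\eps b$ in these descriptions. Intersecting over all the parameters then gives
\begin{align*}
\oP^{\,\eps}_\mtz&=\{x\in P_\ap\tq |C|-x(C)\geq \eps\ \text{for all } C\in\mathcal C_1\},\\
\oP^{\,\eps}_\dl&=\{x\in P_0\tq w(x,C)\geq\eps(1-x_{lk})\ \text{for all } C\in\mathcal C^*,\ kl\in C\},\\
\oP^{\,\eps}_\scf&=\{x\in P_\ap\tq x(\delta^+(S))\geq \eps\ \text{for all } S\in\mathcal S_1\}.
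\end{align*}
For $\eps=1$ these are the three closures of \cite{am}.

\begin{definition}[Generators]\label{def:gen}
A nonempty finite set $D'\subseteq\oD$ is an \emph{$\eps$-generator} for DL if $\bigcap_{d\in D'}P_\dl(d)\subseteq\oP^{\,\eps}_\dl$. The least size of such a set is $\kappa_\dl(n,\eps)$. The definitions for MTZ and SCF are the same, with subsets of $\oB$ in the case of SCF.
\end{definition}

A $1$-generator is an $\eps$-generator for every $\eps\leq 1$.

\subsection{Properties of the set of parameters $\oD$}
An \emph{out-star} is a subset of $A_1$ whose arcs have a common tail, an \emph{in-star} is one whose arcs have a common head, and a \emph{star} is either of these. The transpose of $d$ is given by $d^\top_{ij}=d_{ji}$.

\begin{lemma}\label{lem:D}
The following hold:
\begin{enumerate}
\item If $F$ is a star, then $\ones_F\in\oD$. If $d\in\oD$, then $d^\top\in\oD$.
\item If $d\in\oD$ and $F\subseteq A_1$ consists of node-disjoint arcs, then $d(F)\leq1$.
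\item If $d\in\oD$, then $F_d=\{ij\in A_1\tq d_{ij}>1/2\}$ is a star, possibly empty.
\end{enumerate}
\end{lemma}
\begin{proof}
A cycle has at most one arc in any star, and the reverse of a cycle is a cycle. This gives the first part. The second holds because node-disjoint arcs can be completed to a cycle of $\mathcal C_1$. For the third, two arcs with different tails and different heads lie on a common cycle of $\mathcal C_1$, so they cannot both belong to $F_d$. Viewed as edges of the bipartite graph between tails and heads, the arcs of $F_d$ therefore meet pairwise. This graph has no triangles, so they all have a common end.
\end{proof}

\subsection{Test points}
For $C\in\mathcal C_1$ with $|C|\leq n-2$, let $z^C\in P_\ap$ be the incidence vector of $C$ together with any one cycle through all the remaining nodes of $N$. These are the points used in \cite{am} to identify facets. For $kl\in C$, let $t^{C,kl}$ be the incidence vector of any tour that contains the path $C\setminus\{kl\}$.

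\begin{lemma}\label{lem:test}
Let $C\in\mathcal C^*$, $kl\in C$ and $d\in\oD$. The four points below lie in $P_0$ and satisfy $\sigma_d(x,C')\geq0$ for all $C'\in\mathcal C^*\setminus\{C,\rev C\}$. Moreover,
$$\begin{array}{c|cccc}
x & z^C & z^{\rev C} & t^{C,kl} & t^{\rev C,lk}\\\hline
w(x,C) & 0&0&1&1\\
x_{lk} & 0&1&0&0\\
\sigma_d(x,C) & -d(C) & d(\rev C) & 1-d(C) & 1+d(\rev C)-d_{kl}-d_{lk}\\
\sigma_d(x,\rev C) & d(C) & -d(\rev C) & 1+d(C)-d_{kl}-d_{lk} & 1-d(\rev C)
\end{array}$$
\end{lemma}
\begin{proof}
Ignore directions. Inside $N_1$, each of the points consists of a path and possibly the disjoint cycle $C$, with no edge used twice. Hence it lies in $P_0$, and every $C'\neq C,\rev C$ in $\mathcal C^*$ has an arc $ij$ with $x_{ij}=x_{ji}=0$. Then $w(x,C')\geq1$ and \eqref{eq:max} applies. The table follows by substitution, once we note that the two tours use neither $kl$ nor $lk$.
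\end{proof}

\section{Generating the $d$-MTZ and $b$-SCF closures}\label{sec:mtz}
For these two families, the lower bounds come from subtours of length two. The \emph{value} of a pair $\{i,j\}\subseteq N_1$ is $d_{ij}+d_{ji}$ under a parameter $d$, and $b_i+b_j$ under a parameter $b$.

\begin{lemma}\label{lem:pairs}
In an $\eps$-generator for MTZ or SCF, every pair has value at least $\eps$ under some parameter.
\end{lemma}
\begin{proof}
Let $\lambda\in[0,1]$ be the largest value of $S=\{i,j\}$ over the generator, and let $C=\{ij,ji\}$. The point $z^C$ satisfies every inequality of the closure except the one for $C$ (respectively, $S$). The same is therefore true of $x=(1-\lambda)z^C+\lambda t^{C,ij}$. Since $|C|-x(C)=x(\delta^+(S))=\lambda$, the point $x$ lies in every member given by the generator. It follows that $\lambda\geq\eps$.
\end{proof}

\begin{theorem}\label{thm:mtz}
For $n\geq4$ we have $\kappa_\mtz(n,1)=\kappa_\scf(n,1)=n-2$. For $0<\eps\leq1$, both $\kappa_\mtz(n,\eps)$ and $\kappa_\scf(n,\eps)$ lie between $\frac\eps2\lfloor m/2\rfloor$ and $\lceil (n-2)/\lfloor1/\eps\rfloor\rceil$. In particular, they are $\Theta(1+\eps n)$.
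\end{theorem}
\begin{proof}
Split $N_1\setminus\{n\}$ into $\lceil (n-2)/\lfloor1/\eps\rfloor\rceil$ nonempty parts of size at most $1/\eps$. For each part $U$, let $b^U\in\oB$ be uniform on $U$ and define $d^U\in\oD$ by $d^U_{ij}=b^U_i$. Every $C\in\mathcal C_1$ and every $S\in\mathcal S_1$ meets some part $U$, and then $d^U(C)\geq\eps$ or $b^U(S)\geq\eps$, respectively. This proves the upper bounds.

Now fix $\lfloor m/2\rfloor$ disjoint pairs. Their values sum to at most 1 under any $b$, and to at most 2 under any $d$ by Lemma~\ref{lem:D}. Lemma~\ref{lem:pairs} then gives the lower bound for general $\eps$.

For $\eps=1$, associate with each parameter of a generator the graph $H$ of pairs of value 1. These graphs cover all pairs in $N_1$. We claim that either the edges of $H$ have a common node or $H$ has at most two edges. For SCF, every edge of $H$ contains the support of $b$. For MTZ, three edges with no common node form a triangle or a union of disjoint paths. They then lie on an undirected cycle in $N_1$, whose two orientations would have $d(C)+d(\rev C)\geq 3$. So any three edges of $H$ have a common node, and the claim follows.

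Choose a common node in every graph that has one, and let $r$ be the number of nodes of $N_1$ never chosen. The pairs among these $r$ nodes are covered by the other graphs, at most two at a time. The generator thus has at least $m-r+\lceil r(r-1)/4\rceil\geq m-1$ elements.
\end{proof}

\section{Generating the $d$-DL closure}\label{sec:exact}
From here on $n\geq6$, and all generators are for DL. For $C\in\mathcal C^*$ and $kl\in C$, the \emph{closure inequality} of the pair $(C,kl)$ is $w(x,C)\geq1-x_{lk}$.

\subsection{Reduction to stars}
\begin{definition}[Isolation]
A star $F$ \emph{isolates} the pair $(C,kl)$ if $kl\in F$ and $F\cap\rev C=\emptyset$.
\end{definition}

\begin{observation}\label{obs:iso}
If $F$ isolates $(C,kl)$, then $F\cap C=\{kl\}$, so $\sigma_{\ones_F}(x,C)\geq0$ is exactly the closure inequality of $(C,kl)$. An out-star containing $kl$ isolates $(C,kl)$ if and only if it omits $kk^-$. An in-star containing $kl$ does so if and only if it omits $l^+l$.
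\end{observation}

A single star can therefore replace many unit vectors, each on a part of the cycles. The next lemma will show that general parameters do no better than stars.

\begin{lemma}\label{lem:round}
Let $C\in\mathcal C^*$, $kl\in C$ and $y=\frac13z^C+\frac23t^{\rev C,lk}$. Then $w(y,C)=2/3$ and $y_{lk}=0$. If $d\in\oD$ and $y\notin P_\dl(d)$, then $F_d$ isolates $(C,kl)$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:test} gives the two values. It also shows that the only inequality of $P_\dl(d)$ that $y$ can violate is the one for $C$. In that case
$$2\big(1-d_{kl}+d(\rev C\setminus\{lk\})\big)<d(C)\leq 1,$$
that is, $d_{kl}>\frac12+d(\rev C\setminus\{lk\})$. Thus $kl\in F_d$. Since $d_{kl}\leq 1-d_{lk}$, we also get $d(\rev C)<\frac12$, so $F_d$ has no arc in $\rev C$.
\end{proof}

\begin{proposition}\label{prop:stars}
For $2/3<\eps\leq 1$, $\kappa_\dl(n,\eps)$ is the least number of stars that together isolate all the pairs $(C,kl)$.
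\end{proposition}
\begin{proof}
By Observation~\ref{obs:iso}, the incidence vectors of such stars form a $1$-generator. Conversely, let $D'$ be an $\eps$-generator. For each pair $(C,kl)$, the point $y$ of Lemma~\ref{lem:round} is not in $\oP^{\,\eps}_\dl$, so it is not in $P_\dl(d)$ for some $d\in D'$. Hence the stars $F_d$ with $d\in D'$ isolate all the pairs.
\end{proof}

\subsection{The least number of stars}
Let $s(0)=0$. For an integer $\ell\geq1$, let $s(\ell)$ be the least $r\geq1$ with $\binom r{\lceil r/2\rceil}\geq\ell$. By Stirling's formula,
\begin{equation}\label{eq:s}
s(\ell)=\log\ell+\tfrac12\log\log\ell+O(1)\quad\text{for }\ell\geq2.
\end{equation}
Sperner's theorem \cite{sperner} states that an $r$-element set has at most $\binom r{\lceil r/2\rceil}$ pairwise incomparable subsets. We apply it at each node in the manner of \cite{spencer}.

\begin{theorem}\label{thm:exact}
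For $n\geq6$ and $2/3<\eps\leq1$,
\begin{equation}\label{eq:formula}
\kappa_\dl(n,\eps)=\min\sum_{k\in N_1}\Big(s\big(|A^+\cap\delta^+(k)|\big)+s\big(|A^-\cap\delta^-(k)|\big)\Big),
\end{equation}
where the minimum is over all $A^+\subseteq A_1$, with $A^-=A_1\setminus A^+$. Consequently,
$$\sum_{\ell=1}^{n-2}s(\lceil\ell/2\rceil)\ \leq\ \kappa_\dl(n,\eps)\ \leq\ (n-1)\,s(n-2),$$
and $\kappa_\dl(n,\eps)=n\log n+\frac12n\log\log n+O(n)$.
\end{theorem}
\begin{proof}
We use Proposition~\ref{prop:stars}. Given $A^+$ and a node $k$, let $r=s(|A^+\cap\delta^+(k)|)$. Label the arcs of $A^+\cap\delta^+(k)$ with distinct $\lceil r/2\rceil$-element subsets of $\{1,\ldots,r\}$. For each $p\in\{1,\ldots,r\}$, take the out-star of the arcs whose label contains $p$. If $kl\in A^+$ and $i\neq l$, then one of these stars contains $kl$ and omits $ki$. By Observation~\ref{obs:iso}, all pairs $(C,kl)$ with $kl\in A^+$ are isolated. In-stars handle $A^-$ in the same way. This proves ``$\leq$'' in \eqref{eq:formula}.

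Conversely, take a family of nonempty stars that isolates all the pairs, and regard a star with one arc as an out-star only. Let $A^+$ consist of the arcs $kl$ such that, for every $i\in N_1\setminus\{k,l\}$, some out-star of the family contains $kl$ and omits $ki$. We claim that for every $kl\in A^-$ and every $j\in N_1\setminus\{k,l\}$, some in-star of the family contains $kl$ and omits $jl$.

Indeed, as $kl\notin A^+$, there is $i\in N_1\setminus\{k,l\}$ such that every out-star of the family containing $kl$ also contains $ki$. Let $C$ be the cycle $k\to l\to j\to i\to k$ if $i\neq j$, and $k\to l\to i\to k$ if $i=j$. Since $n\geq6$, we have $C\in\mathcal C^*$. No out-star of the family isolates $(C,kl)$, so an in-star does, and this in-star omits $jl$. The claim follows.

Now assign to each arc of $A^+\cap\delta^+(k)$ the set of out-stars containing it. These sets are nonempty and pairwise incomparable. By Sperner's theorem, the family has at least $s(|A^+\cap\delta^+(k)|)$ out-stars with tail $k$. By the claim, it likewise has at least $s(|A^-\cap\delta^-(k)|)$ in-stars with head $k$. This proves \eqref{eq:formula}.

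The stated upper bound is the case $A^+=A_1$. For the lower bound, view $A_1$ as the bipartite graph between $m$ tails and $m$ heads, which is $K_{m,m}$ without a perfect matching. Charge the arcs of $A^+$ to their tails and those of $A^-$ to their heads. Let $\lambda_1\geq\cdots\geq\lambda_{2m}$ be the resulting loads, so that the sum in \eqref{eq:formula} is $\sum_i s(\lambda_i)$. Fix $i\leq m-1$ and delete the vertices with loads $\lambda_1,\ldots,\lambda_{i-1}$. The two sides are left with sizes $p\leq p'$, where $p\geq m-i+1$. At least $p(p'-1)$ edges remain, and each is charged to a remaining vertex. Therefore
$$\lambda_i\geq\frac{p(p'-1)}{p+p'}\geq\frac{p(p'-1)}{2p'}\geq\frac{p-1}2\geq\frac{m-i}{2}.$$
Since $s$ is nondecreasing, the lower bound follows. By \eqref{eq:s}, both bounds are $n\log n+\frac12n\log\log n+O(n)$.
\end{proof}

For $n=100$, the upper bound is 891 members, compared with 9702 unit vectors. In general, the associated extended formulation has $O(n^2\log n)$ variables and $O(n^3\log n)$ constraints. The one in \cite[Corollary 25]{am} has $\Theta(n^3)$ variables and $\Theta(n^4)$ constraints.

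\section{Approximating the $d$-DL closure}\label{sec:approx}
When $\eps$ is small, a parameter can spread its weight over many nodes, and the reduction to stars no longer applies. We first show that what matters is how well the parameters tell each cycle from its reverse.

\subsection{Reduction to cycle labelings}
For an arc set $F\subseteq A_1$, let $\varphi_d(F)=d(F)-d(\rev F)$.

\begin{definition}[Margin]
The \emph{margin} of a nonempty finite set $D'\subseteq\oD$ is $\min_{C\in\mathcal C^*}\max_{d\in D'}|\varphi_d(C)|$.
\end{definition}

\begin{proposition}\label{prop:margin}
Let $D'\subseteq\oD$ have margin $\eta$, and let $0<\eps\leq1$.
\begin{enumerate}
\item If $D'$ is an $\eps$-generator, then $\eta\geq\eps/2$.
\item If $\eta\geq3\eps$, then $D'\cup\{d^\top\tq d\in D'\}$ is an $\eps$-generator.
\end{enumerate}
\end{proposition}
\begin{proof}
For the first part, fix $C\in\mathcal C^*$ and $kl\in C$. Let $\lambda=\max_{d\in D'}|\varphi_d(C)|\in[0,1]$ and
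$$x=\frac{1-\lambda}2\big(z^C+z^{\rev C}\big)+\frac\lambda2\big(t^{C,kl}+t^{\rev C,lk}\big).$$
By Lemma~\ref{lem:test}, every $d\in D'$ satisfies
$$2\sigma_d(x,C)=\lambda(2-d_{kl}-d_{lk})-\varphi_d(C)\geq\lambda-\varphi_d(C)\geq0.$$
The same computation applies to $\rev C$, and the lemma covers all other cycles. So $x\in P_\dl(d)$ for all $d\in D'$, and thus $x\in\oP^{\,\eps}_\dl$. This gives $\lambda=w(x,C)\geq\eps(1-x_{lk})\geq\eps/2$.

For the second part, let $x$ lie in all the members considered. Fix $C\in\mathcal C^*$ and $kl\in C$, and write $w=w(x,C)$ and $\beta=x_{lk}$. If $ij$ and $jh$ are consecutive arcs of $C$, then $i\neq h$, so
$$x_{ji}\leq1-x_{jh}=x_{hj}+(1-x_{jh}-x_{hj}).$$
Chaining these inequalities along $C$ from $ij$ to $kl$ gives $x_{ji}\leq\beta+w$ for every $ij\in C$.

Suppose first that $\beta\leq1/2$. Transposition changes the sign of $\varphi_d$, so one of our parameters $d$ has $\varphi_d(C)\geq3\eps$. From $\sigma_d(x,C)\geq0$ we get
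$$w\ \geq\ (1-\beta-w)\,d(C)-(\beta+w)\,d(\rev C)\ \geq\ (1-\beta)\varphi_d(C)-2w,$$
and so $w\geq\eps(1-x_{lk})$. If $\beta>1/2$, then $x_{kl}<1/2$. The previous case applied to $(\rev C,lk)$ then gives $w\geq\eps(1-x_{kl})\geq\eps(1-x_{lk})$.
\end{proof}

\subsection{Constructing sets with a given margin}
As in \cite{klr}, we compare the two neighbors of a node one bit at a time. Once a cycle has passed the comparisons on the first bits, its nodes are confined to a small part of the graph, and different nodes can share a coordinate. Membership in $\oD$ limits this sharing. On the first bits, where there is little sharing, we use the spare weight to pack several comparisons into one parameter.

\begin{proposition}\label{prop:construct}
Let $h=\lceil\log m\rceil$. For every integer $\gamma\geq1$, there is a subset of $\oD$ with margin at least $4^{-\gamma}$ and at most $1+12m/\gamma+4^{1-\gamma}mh$ elements. For $\gamma=8m$, one element is enough.
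\end{proposition}
\begin{proof}
Name the nodes of $N_1$ by distinct binary strings of length $h$. Let $k[j]$ be the $j$-th bit of node $k$, and let $p_j(k)$ be its prefix of length $j$, read as an integer, with $p_0(k)=0$.

For each \emph{level} $j\in\{0,\ldots,h-1\}$, divide $N_1$ into \emph{groups}: two nodes are in the same group if they agree in all bits after the first $\min\{j,2\gamma\}$. A group has at most $2^{\min\{j,2\gamma\}}$ nodes, and its nodes have distinct prefixes $p_j$. Each group $U$ of level $j$ defines two arc sets, which we call \emph{tests}:
\begin{align*}
T^{\leq}&=\{kl\in A_1\tq k\in U,\ l[j+1]=1,\ p_j(k)\leq p_j(l)\},\\
T^{>}&=\{kl\in A_1\tq k\in U,\ l[j+1]=1,\ p_j(k)> p_j(l)\}.
\end{align*}
A cycle has at most $|U|$ arcs in each of them. Since $2^h<2m$, level $j$ has at most $4m\,2^{-\min\{j,2\gamma\}}$ tests. List all the tests in order of nondecreasing level. The \emph{outcome} of a test $T$ on a cycle $C\in\mathcal C^*$ is the integer
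\begin{equation}\label{eq:outcome}
\varphi_{\ones_T}(C)=\sum_{k\text{ on }C}\big((\ones_T)_{kk^+}-(\ones_T)_{kk^-}\big).
\end{equation}

We claim that some test has a nonzero outcome on $C$, and that the first nonzero outcome in the list is $\pm1$. Let $j$ be the largest integer such that $p_j(k^-)=p_j(k^+)$ for all $k$ on $C$. Since $k^-\neq k^+$, we have $0\leq j<h$. In a test of level $j'\leq j$, the prefix condition holds for $kk^+$ if and only if it holds for $kk^-$. Call $k$ \emph{active} if it is in the group of the test and this condition holds. An active node contributes $k^+[j'+1]-k^-[j'+1]$ to \eqref{eq:outcome}, and the other nodes contribute zero. In particular, all outcomes at levels below $j$ are zero.

At level $j$, the prefixes $p_j$ along $C$ are either all equal or alternate between two values $p<p'$. In the first case, a group contains at most one node of $C$. In the second case, it contains at most one node of $C$ with each prefix; a node with prefix $p$ is active only for $T^\leq$, and a node with prefix $p'$ only for $T^>$. Either way, a test of level $j$ has at most one active node, so its outcome lies in $\{-1,0,1\}$. By the choice of $j$, some $k$ on $C$ has $k^+[j+1]\neq k^-[j+1]$. This node is active for one of the two tests of its group, which proves the claim.

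We now form the parameters. Cut the list of tests of level at most $\gamma$ into consecutive blocks of $\gamma$ tests, the last block being possibly shorter. For a block $T_0,T_1,\ldots$ take
$$d=4^{-\gamma}\sum_{i}2^i\,\ones_{T_i}.$$
Every cycle has weight at most $4^{-\gamma}(2^\gamma-1)2^\gamma\leq1$, so $d\in\oD$. For each test $T$ of level greater than $\gamma$, take $4^{-\gamma}\ones_T$. This vector is in $\oD$ because groups have at most $4^\gamma$ nodes.

Let $C\in\mathcal C^*$, and let $T$ be the first test with a nonzero outcome on $C$. If its level exceeds $\gamma$, its parameter has $|\varphi_d(C)|=4^{-\gamma}$. Otherwise $T=T_i$ in some block. For the parameter $d$ of that block, the claim shows that $4^\gamma\varphi_d(C)$ is an odd multiple of $2^i$. In both cases $|\varphi_d(C)|\geq4^{-\gamma}$.

There are at most $8m$ tests of level at most $\gamma$, and hence at most $1+8m/\gamma$ blocks. The number of remaining tests is at most
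$$\sum_{\gamma<j<h}4m\,(2^{-j}+4^{-\gamma})\leq 4m\,2^{-\gamma}+4^{1-\gamma}mh.$$
As $2^{-\gamma}\leq1/\gamma$, the bound follows. If $\gamma=8m$, all the tests fit in a single block.
\end{proof}

\subsection{Two lower bounds}
In this subsection, $D'\subseteq\oD$ is a set of $K$ parameters with margin $\eta>0$. We fix disjoint sets $L,R\subseteq N_1$, each of size $q=\lfloor(n-2)/2\rfloor$. Every cycle of length at least 4 on nodes of $L\cup R$ belongs to $\mathcal C^*$.

The first bound rests on the following result. Its exponent was later improved in \cite{cj}, which would only affect our constants.

\begin{theorem}[{Kane, Lovett and Rao \cite[Theorem 1.8]{klr}}]\label{thm:klr}
Consider a set of perfect matchings of $K_{q,q}$ in which no two have a single cycle as their symmetric difference. Then the set has at most $q!/2^{(q-4)/2}$ elements.
\end{theorem}

\begin{proposition}\label{prop:lb1}
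We have $K\log(1+2/\eta)\geq(q-4)/2$.
\end{proposition}
\begin{proof}
We use a rounded version of \cite[Claim 1.5]{klr}. Orient each perfect matching $F$ between $L$ and $R$ from $L$ to $R$. By Lemma~\ref{lem:D}, $\varphi_d(F)\in[-1,1]$. Color $F$ with the vector $\big(\lfloor(1+\varphi_d(F))/\eta\rfloor\big)_{d\in D'}$. This uses at most $(1+2/\eta)^K$ colors.

If the symmetric difference of $F$ and $F'$ is a single cycle, then $C=(F\setminus F')\cup\rev{(F'\setminus F)}$ belongs to $\mathcal C^*$, and $\varphi_d(C)=\varphi_d(F)-\varphi_d(F')$. For some $d\in D'$ this has absolute value at least $\eta$, so $F$ and $F'$ have different colors. By Theorem~\ref{thm:klr}, there are at least $2^{(q-4)/2}$ colors.
\end{proof}

The second bound uses only cycles of length 4. Its source is that a parameter in $\oD$ has a bounded total weight to distribute among the nodes.

\begin{proposition}\label{prop:lb2}
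We have $K\geq\frac1{128}\,\eta\,q\log(q/8)$.
\end{proposition}
\begin{proof}
Fix $d\in D'$ and give the edge $(i,j)\in L\times R$ the weight $|d_{ij}-d_{ji}|$. By Lemma~\ref{lem:D}, every matching has weight at most 2. By linear programming duality for bipartite matchings, there is $\rho^d\in\RR^{L\cup R}_+$ with $\rho^d(L\cup R)\leq2$ and $|d_{ij}-d_{ji}|\leq\rho^d_i+\rho^d_j$ for all $(i,j)\in L\times R$. We can thus write
$$d_{ij}-d_{ji}=\alpha^d_{ij}+\beta^d_{ij},\qquad\text{where } |\alpha^d_{ij}|\leq\rho^d_i\text{ and }|\beta^d_{ij}|\leq\rho^d_j.$$
Let $\pi_v=\sum_{d\in D'}\rho^d_v$. These numbers sum to at most $2K$. Hence there are $L'\subseteq L$ and $R'\subseteq R$, each of size $q'=\lceil q/2\rceil$, all of whose nodes have $\pi_v\leq4K/q$.

For $v\in L'\cup R'$, cover the box $X_v=\prod_{d\in D'}[-\rho^d_v,\rho^d_v]$ with a grid of half-open cubes of side $\eta/4$. The number of cubes needed is at most
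$$\prod_{d\in D'}\big(1+\lfloor8\rho^d_v/\eta\rfloor\big)\ \leq\ 2^{8\pi_v/\eta}\ \leq\ \Lambda:=2^{32K/(\eta q)},$$
where we used $1+a\leq2^a$ for integers $a\geq0$. Number the cubes of each box $1,2,\ldots$. Color the edge $(i,j)\in L'\times R'$ with two numbers: that of the cube of $X_i$ containing $(\alpha^d_{ij})_{d\in D'}$, and that of the cube of $X_j$ containing $(\beta^d_{ij})_{d\in D'}$. This uses at most $\Lambda^2$ colors.

Suppose that the four edges between $i\neq i'$ in $L'$ and $j\neq j'$ in $R'$ have the same color. Let $C$ be the cycle $i\to j\to i'\to j'\to i$. For every $d\in D'$,
$$\varphi_d(C)=(\alpha^d_{ij}-\alpha^d_{ij'})+(\alpha^d_{i'j'}-\alpha^d_{i'j})+(\beta^d_{ij}-\beta^d_{i'j})+(\beta^d_{i'j'}-\beta^d_{ij'}).$$
Each bracket compares two points of the same cube of the same box, so its absolute value is less than $\eta/4$. Then $|\varphi_d(C)|<\eta$ for all $d\in D'$, which contradicts the definition of the margin.

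So no color class contains a 4-cycle. By the K\H{o}v\'ari--S\'os--Tur\'an theorem \cite{kst}, such a subgraph of $K_{q',q'}$ has at most $(q')^{3/2}+q'\leq2(q')^{3/2}$ edges. Therefore $\Lambda^2\geq\sqrt{q'}/2\geq\sqrt{q/8}$, and the result follows by taking logarithms.
\end{proof}

\subsection{The order of $\kappa_\dl(n,\eps)$}

\begin{theorem}\label{thm:approx}
Uniformly over $n\geq6$ and $0<\eps\leq1$,
$$\kappa_\dl(n,\eps)=\Theta\Big(1+\frac n{\log(2/\eps)}+\eps\,n\log n\Big).$$
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:margin}, an $\eps$-generator has margin $\eta\geq\eps/2$, and then $\log(1+2/\eta)\leq3\log(2/\eps)$. For $n\geq34$, Propositions~\ref{prop:lb1} and~\ref{prop:lb2} show that its size is $\Omega(n/\log(2/\eps))$ and $\Omega(\eps n\log n)$. Its size is also at least 1, which accounts for the constant term and for $n<34$.

If $\eps>1/12$, the upper bound follows from $\kappa_\dl(n,\eps)\leq\kappa_\dl(n,1)=O(n\log n)$. Otherwise, let $\gamma\geq1$ be the integer with $3\eps\leq4^{-\gamma}<12\eps$. Then $\log(2/\eps)<2\gamma+5\leq7\gamma$. Propositions~\ref{prop:margin} and~\ref{prop:construct} give an $\eps$-generator of size at most
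$$2\Big(1+\frac{84m}{\log(2/\eps)}+48\,\eps\,m\lceil\log m\rceil\Big).\qedhere$$
\end{proof}

For example, a sufficiently large constant times $n$ members reach $\eps$ of order $1/\log n$, and no more. The next statement describes the case of very few members.

\begin{corollary}
No single parameter is an $\eps$-generator for any $\eps>0$. Two suitable parameters form an $\eps$-generator for $\eps=2^{-16m}/3$, and any $\eps$-generator of size $K$ has $\eps\leq2^{1-\Omega(n/K)}$.
\end{corollary}
\begin{proof}
Given $d\in\oD$ and $C\in\mathcal C^*$, choose $\beta\in[0,1]$ with $(1-\beta)d(C)=\beta d(\rev C)$. By Lemma~\ref{lem:test}, the point $x=(1-\beta)z^C+\beta z^{\rev C}$ lies in $P_\dl(d)$ and has $w(x,C)=0$. However, adding the inequalities for $(C,kl)$ and $(\rev C,lk)$ shows that $w(x,C)\geq\eps/2$ on $\oP^{\,\eps}_\dl$. The second assertion follows from Propositions~\ref{prop:margin} and~\ref{prop:construct} with $\gamma=8m$. The third follows from Theorem~\ref{thm:approx}.
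\end{proof}

\section{Choosing the parameters for a given instance}\label{sec:cost}
Angulo and Mor\'an \cite[Section 7]{am} propose adding members of a family dynamically and ask how the parameters should be selected. We give a rule for the DL family. It shows that the factor $\log n$ in Theorem~\ref{thm:exact} is needed only because a generator must serve all cost vectors at once.

Let $x\in P_0$ and $k\in N_1$. Sort the nodes $j\in N_1\setminus\{k\}$ by nonincreasing $x_{kj}+x_{jk}$, breaking ties by nonincreasing $x_{kj}$, and let $j_1,j_2$ be the first two. Split $A_1\cap\delta^+(k)$ into three out-stars: $\{kj_1\}$, $\{kj_2\}$, and the rest. Let $D(x)\subseteq\oD$ consist of the incidence vectors of these $3(n-1)$ stars.

\begin{proposition}\label{prop:local}
Every closure inequality that is violated or tight at $x\in P_0$ is one of the inequalities of $P_\dl(d)$ for some $d\in D(x)$.
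\end{proposition}
\begin{proof}
Suppose that $w(x,C)\leq1-x_{lk}$ with $kl\in C$. Let $i=k^-$ and write $e_j=x_{kj}+x_{jk}$. Since $w(x,C)\geq(1-e_l)+(1-e_i)$, we have
$$e_l+e_i\geq x_{kl}+e_i\geq1.$$
By Observation~\ref{obs:iso}, it suffices to show that $kl$ and $ki$ lie in different stars. If they do not, then $i,l,j_1,j_2$ are distinct and $e_{j_1},e_{j_2}\geq\max\{e_l,e_i\}\geq1/2$. The degree equations give $e_{j_1}+e_{j_2}+e_l+e_i\leq2$. Hence all four numbers equal $1/2$, and so does $x_{kl}$. By the tie-breaking rule, $x_{kj_1},x_{kj_2}\geq1/2$. Then $x(\delta^+(k))\geq3/2$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:cost}
For every $c\in\RR^A$ there is $D'\subseteq\oD$ with $|D'|\leq3(n-1)$ such that
$$\min\Big\{c^\top x\tq x\in\bigcap_{d\in D'}P_\dl(d)\Big\}=\min\big\{c^\top x\tq x\in\oP^{\,1}_\dl\big\}.$$
For some $c$, this equality fails for every nonempty $D'$ with fewer than $\lfloor(n-1)/3\rfloor$ elements.
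\end{theorem}
\begin{proof}
Let $x^*$ be optimal over the closure, and take $D'=D(x^*)$. The intersection on the left contains $x^*$. By Proposition~\ref{prop:local}, it satisfies all the constraints of the closure that are active at $x^*$. An optimal solution of a linear program stays optimal when its inactive constraints are dropped, so the two minima agree.

For the second statement, let $r=\lfloor(n-1)/3\rfloor$. Take node-disjoint cycles $C_1,\ldots,C_r\in\mathcal C^*$ of length 3 and arcs $k_al_a\in C_a$, and put $g_a(x)=w(x,C_a)-1+x_{l_ak_a}$. Let $c$ be the linear part of the affine function $g=\sum_ag_a$, which is nonnegative on the closure.

Suppose that $|D'|<r$. A star contains at most one of the arcs $k_al_a$, so there is an index $a$ with $k_al_a\notin F_d$ for all $d\in D'$. Consider the point $y$ of Lemma~\ref{lem:round} for the pair $(C_a,k_al_a)$. We may choose the two integer points that define $y$ so that both contain the path $C_{a'}\setminus\{k_{a'}l_{a'}\}$ for every $a'\neq a$. Then $g_{a'}(y)=0$ for $a'\neq a$ and $g_a(y)=-1/3$. By the lemma, $y\in P_\dl(d)$ for all $d\in D'$, so the two minima differ.
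\end{proof}

\section{Final remarks}
We have determined how many members of each parametric family are needed to obtain its closure, and the order of the number needed to approximate it. For MTZ and SCF, the attainable $\eps$ grows linearly with the number of members. For DL it starts exponentially small, and it grows linearly from a constant multiple of $n$ members onwards. Our lower bounds concern intersections of members of these families. They do not apply to arbitrary extended formulations of the closures.

Two questions remain open. We do not know whether $2/3$ is the smallest threshold for which Theorem~\ref{thm:exact} holds, or what the coefficient of $n\log n$ is for a fixed $\eps\leq2/3$. Also, the set $D'$ in Theorem~\ref{thm:cost} is built from an optimal solution. It would be useful to bound the number of rounds needed to reach the closure bound when, in each round, one adds $D(x)$ for the current fractional solution $x$.

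\end{document}
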